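# How Much Luck Is Enough: Sharp Variance Thresholds for Counterfactual Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual rollouts remove environmental luck from a policy gradient, but tie every comparison to one draw of the environment. Kim et al. (2026) showed that one group of $m$ such rollouts has smaller covariance than $m$ independent rollouts once luck exceeds $1+\sqrt{m+4}$ times the interaction between actions and noise. We prove that the **exact threshold** is $\sqrt{m-2+2/m}$ for $m=2$ and every $m\ge6$, even with hidden noise. Our bound uses a measure of interaction that can be smaller than theirs by a factor of the horizon. We then turn to the **full estimator**, which sums one group per step, and show that it can lose to independent rollouts although every group wins. With action effects at most $A$ and interaction at most $\bar\sigma$, it wins once the variance of luck is of order $A^2+mA\bar\sigma\sqrt{\log(eA/\bar\sigma)}$. This condition does not depend on the horizon, and its order, including the logarithm, is optimal.

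## 1 Introduction

A farmer wonders whether she should have sown a week earlier, and replays the past season under the same weather. This takes the weather out of the comparison, at two costs. If the best sowing date depends on the weather, no number of replays will average that dependence out. And since she judges all of her decisions against the same season, her errors may line up.

REINFORCE Look Back (RLB; Kim et al., 2026) estimates policy gradients in this way. It replaces the independent branches of REINFORCE Leave-One-Out (RLOO; Kool et al., 2019) with counterfactuals of one observed trajectory. Its main guarantee, Proposition 9 of Kim et al., controls the first cost up to a constant. That result concerns the branches from a single state, so it leaves the second cost open.

In this paper, we quantify both costs. Our contributions are as follows.

- We prove a sharp covariance bound for one group, under a weaker hypothesis on the interaction. It gives the exact threshold for all $m\notin\{3,4,5\}$, and for all $m$ when no noise is hidden.
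- We show that no unbiased estimator based on one observed trajectory can lower the squared threshold below $m-2$.
- We extend the variance guarantee to the full estimator, with no dependence on the horizon, and show that our condition is optimal up to an absolute constant.

## 2 Background

We follow the setting of Kim et al. (2026).

**Setup.** A Markov decision process (MDP) with finitely many actions and horizon $n$ is written as a structural causal model,
$$x_{i+1}=f(x_i,a_i,u_i),\qquad a_i=\pi_\theta(x_i,\epsilon_i),\qquad i=0,\dots,n-1.$$
The initial state, the environmental noises $u_i$ and the action noises $\epsilon_i$ are mutually independent. The reward $r_i$ may depend on $i$ and on $(x_i,a_i,x_{i+1})$, and we absorb any discount into it. The return-to-go is $G_i=\sum_{k\ge i}r_k$ and the score is $z_i=\nabla_\theta\log\pi_\theta(a_i|x_i)$.

**Policy gradient methods.** A factual trajectory $\hat\tau$ is drawn from the policy. The *group* at step $i$ consists of its suffix, indexed by $j=1$, and $m-1\ge1$ branches from its state $\hat x_i$, each with fresh action noise. The group estimator and the *full estimator* are
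$$\hat g_i=\frac1{m-1}\sum_{j=1}^mG_i^{(j)}\big(z_i^{(j)}-\bar z_i\big),\qquad \hat g=\sum_{i=0}^{n-1}\hat g_i, \tag{1}$$
where $\bar z_i$ is the mean score of the group. Adding the same quantity to all returns of a group does not change (1).

In RLOO, each branch draws fresh environmental noise. In RLB, each branch draws it from the posterior given $\hat\tau$. Both estimators are unbiased. Noise is *hidden* if $\hat\tau$ does not determine it.

**Luck and interaction.** Given $\hat x_i$, a return is a function $G(\epsilon,u)$ of the remaining noise. Let
$$V(u)=\mathbb E_\epsilon G(\epsilon,u),\qquad \sigma_{\rm luck}^2=\operatorname{Var}_uV(u),\qquad \sigma_{\rm inter}^2=\sup_\epsilon\operatorname{Var}_u\big(G(\epsilon,u)-V(u)\big),$$
and let $S=\mathbb E[z_iz_i^\top|\hat x_i]$. Proposition 9 of Kim et al. states that, given $\hat x_i$,
$$\operatorname{Cov}(\hat g_i^{\rm RLOO})-\operatorname{Cov}(\hat g_i^{\rm RLB})\succeq\frac{\sigma_{\rm luck}^2-2\sigma_{\rm luck}\sigma_{\rm inter}-(m+3)\sigma_{\rm inter}^2}{m-1}\,S. \tag{2}$$
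Thus $\sigma_{\rm luck}\ge(1+\sqrt{m+4})\,\sigma_{\rm inter}$ suffices for variance reduction. An example of theirs shows that the factor cannot be smaller than $\sqrt{c_m}$, where
$$c_m=m-2+2/m.$$

## 3 Methods

We first treat one group, and then the sum over all groups. Counterfactuals are exact throughout, as in (2). The proofs are collected in Appendix A.

### 3.1 One group

The quantity $\sigma_{\rm inter}$ counts the interaction of all future actions with the noise, although a group uses only the score of the first action. We define the interaction of the first action, and the luck that the factual leaves hidden, by
$$\sigma_{\rm first}^2=\max_a\operatorname{Var}_u\big(\mathbb E[G\,|\,a_i=a,u]-V(u)\big),\qquad \sigma_{\rm hid}^2=\mathbb E\operatorname{Var}\big(V(u)\,|\,\hat\tau\big).$$
Our measure of interaction is
$$\sigma^2=\min\{\sigma_{\rm inter}^2,\ \sigma_{\rm first}^2+\sigma_{\rm hid}^2\}.$$
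Jensen's inequality gives $\sigma_{\rm first}\le\sigma\le\sigma_{\rm inter}$. Without hidden noise, $\sigma=\sigma_{\rm first}$.

> **Proposition 1.** For every $m\ge2$ and given $\hat x_i$,
> $$\operatorname{Cov}(\hat g_i^{\rm RLOO})-\operatorname{Cov}(\hat g_i^{\rm RLB})\succeq\frac{\sigma_{\rm luck}^2-\max\big\{c_m\sigma^2,\ (1-\frac1m)(2\sigma_{\rm luck}\sigma+\sigma^2)\big\}}{m-1}\,S. \tag{3}$$
> If $m=2$ or $\sigma_{\rm hid}=0$, the summand $\sigma^2$ in the second entry of the maximum can be deleted. In all cases, $\sigma_{\rm luck}\ge\max\{2,\sqrt{c_m}\}\,\sigma$ implies $\operatorname{Cov}(\hat g_i^{\rm RLB})\preceq\operatorname{Cov}(\hat g_i^{\rm RLOO})$.
>
> Let $\hat g_i^{\rm RF}$ be REINFORCE (Williams, 1992) with $m$ independent trajectories from $\hat x_i$ and the exact value as baseline. Then
> $$\operatorname{Cov}(\hat g_i^{\rm RF})-\operatorname{Cov}(\hat g_i^{\rm RLB})\succeq\left(\frac{(m+1)\sigma_{\rm luck}^2-2\operatorname{Var}G}{m(m-1)}-\frac{\max\{(m-1)\sigma^2,\ 2\sigma_{\rm luck}\sigma+\sigma^2\}}{m}\right)S. \tag{4}$$

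We prove this in Appendix A.2. The coefficient in (3) is strictly larger than that in (2) whenever $\sigma_{\rm inter}>0$.

The proof of (2) bounds three losses separately: the dependence of the target on the noise, the correlation of luck with the interaction, and hidden noise. We show that the last two are controlled by the part of $\sigma^2$ that the first leaves unused. This turns a sum into a maximum, and the result is sharp.

> **Proposition 2.** Fix $m\ge2$ and positive values of $\sigma_{\rm luck}$ and $\sigma$. Each of (3) and (4) is attained by an MDP with $\sigma=\sigma_{\rm inter}$ whenever the first entry of its maximum is the larger one. Among MDPs without hidden noise, (3) with the summand deleted is the best possible bound for all these values.
>
> Consequently, the smallest $C$ for which $\sigma_{\rm luck}\ge C\sigma$ guarantees $\operatorname{Cov}(\hat g_i^{\rm RLB})\preceq\operatorname{Cov}(\hat g_i^{\rm RLOO})$ is $\sqrt{c_m}$ for $m=2$ and all $m\ge6$. Without hidden noise, it is $\sqrt{c_m}$ for $m\ne3$ and $4/3$ for $m=3$. The same holds with $\sigma_{\rm inter}$ in place of $\sigma$.

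We prove this in Appendix A.3. Table 1 compares the thresholds.

*Table 1: Thresholds on the ratio of luck to interaction, rounded. The last row is also the exact threshold without hidden noise.*

| $m$ | 2 | 3 | 4 | 5 | 6 | 8 | 16 |
|---|---|---|---|---|---|---|---|
| Sufficient, by (2) | 3.45 | 3.65 | 3.83 | 4.00 | 4.16 | 4.46 | 5.47 |
| Sufficient, by Proposition 1 | 1.00 | 1.72 | 1.90 | 2.00 | 2.08 | 2.50 | 3.76 |
| Necessary | 1.00 | 1.33 | 1.58 | 1.84 | 2.08 | 2.50 | 3.76 |

A different way of choosing or weighting counterfactuals could gain little in the worst case.

> **Proposition 3.** For any $L,\sigma>0$, there is a one-step problem without hidden noise, with $\sigma_{\rm luck}=L$ and $\sigma_{\rm inter}=\sigma$, such that the following holds. Suppose an estimator uses one factual and any number of its counterfactuals, and is unbiased for every distribution of the noise. If its variance on this problem is at most that of RLOO with $m$ trajectories, then $L^2\ge(m-2)\sigma^2$.

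We prove this in Appendix A.4. The value $m-2$ is within $2/m$ of $c_m$.

### 3.2 The full estimator

Policy updates use $\hat g=\sum_i\hat g_i$. Its terms are correlated, since they share the factual and start from its states. In Section 5.3, every group has $\sigma_{\rm inter}=0$ and strictly favors RLB, yet the sum favors RLOO. A guarantee for the sum therefore needs a further parameter. We use the bound on action effects that Kim et al. assume in their Proposition 10.

Define the Fisher information of a trajectory and its luck-weighted version,
$$\mathbf F=\sum_i\mathbb E[z_iz_i^\top],\qquad \mathbf L=\sum_i\mathbb E\big[\sigma_{\rm luck}^2(\hat x_i)\,z_iz_i^\top\big].$$
The condition $\mathbf L\succeq c\,\mathbf F$ holds if $\sigma^2_{\rm luck}\ge c$ at every state, but it only requires enough luck on average. For $0\le\bar\sigma\le A$, let
$$\psi=\bar\sigma\sqrt{\log(eA/\bar\sigma)}\le A,\qquad \Theta=A^2+mA\psi,$$
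with $\psi=0$ if $\bar\sigma=0$.

> **Proposition 4.** Suppose that at every step, almost surely,
>
> (i) the return of a counterfactual branch is within $A$ of that of the factual, and
>
> (ii) $\sigma_{\rm inter}(\hat x_i)\le\bar\sigma$, where $\bar\sigma\le A$.
>
> Then, for every horizon, every $m\ge2$ and every $\delta>0$,
> $$\operatorname{Cov}(\hat g^{\rm RLOO})-\operatorname{Cov}(\hat g^{\rm RLB})\succeq\frac{1-\delta}{m-1}\,\mathbf L-\left(\frac{16(1+1/\delta)A^2}{m-1}+36A\psi\right)\mathbf F. \tag{5}$$
> In particular, $\mathbf L\succeq96\,\Theta\,\mathbf F$ implies $\operatorname{Cov}(\hat g^{\rm RLB})\preceq\operatorname{Cov}(\hat g^{\rm RLOO})$. Moreover, however large luck is,
> $$\operatorname{Cov}(\hat g^{\rm RLB})\preceq\big(1+\sqrt{8/m}\big)^2A^2\,\mathbf F. \tag{6}$$
> If $\mathbf L\succeq(\sqrt m+6)^2A^2\,\mathbf F$, this covariance is also at most that of REINFORCE with $m$ independent full trajectories and any state-dependent baseline.

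We prove this in Appendix A.5. The result allows hidden noise and unbounded scores. Applying the Cauchy–Schwarz inequality across groups would lose a factor of $n$. We avoid this loss by using that the effects of successive actions are martingale differences whose sum is bounded.

The quantity $\Theta$ can be much larger than the $m\bar\sigma^2$ that one group needs. Every part of it is necessary.

> **Proposition 5.** There is an absolute constant $c>0$ with the following property. For all $m\ge2$, $A>0$ and $0\le\bar\sigma\le A$, some finite MDP without hidden noise, with a scalar policy parameter, satisfies (i) and (ii), has $\sigma_{\rm luck}^2\ge c\,\Theta$ at every decision state, and has $\operatorname{Var}(\hat g^{\rm RLB})>\operatorname{Var}(\hat g^{\rm RLOO})$.

We prove this in Appendix A.6. We have not optimized the constants in Propositions 4 and 5.

## 4 Related Work

**Counterfactual policy gradients.** The closest work is Kim et al. (2026). The estimator, the split into luck and interaction, and the example showing that $\sqrt{c_m}$ is necessary are theirs. Our Lemma 1 completes the pairwise covariance calculation in their Lemmas 7 and 8. They also treat learned models, which we do not. Earlier hindsight baselines use learned critics (Mao et al., 2019; Mesnard et al., 2021).

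**Shared randomness.** Common random numbers can increase variance as well as reduce it (Glasserman and Yao, 1992). They appear in the vine estimator of Schulman et al. (2015). Sakib (2026) derives an exact condition on the covariance trace of a group that shares one-sided grader noise. Surio et al. (2026) share the policy's sampling noise and analyze paired return differences. Hu et al. (2026) relate the return covariances of coupled branches to gradient noise in games. Our thresholds concern arbitrary noise, the positive semidefinite order, and the sum over steps.

**Correlations across steps.** Cheng et al. (2019) and Huang and Jiang (2019) study control variates along whole trajectories. Zhao et al. (2026) observe that a control variate that is optimal for each summand need not be optimal for the sum. Section 5.3 exhibits a related effect for couplings.

**Martingale inequalities.** Lemma 4 and the duality argument that follows it are classical in the theory of martingales of bounded mean oscillation (Garsia, 1973; see also Lai, 2014). The truncation in Lemma 6 adapts the usual proof of Doob's $L\log L$ inequality. We also use the form of (1) as a U-statistic, which is studied by Zhou et al. (2026).

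## 5 Examples

We use exact calculations to address three questions.

- **Q1.** Which problems are extremal for one group?
- **Q2.** How much smaller than $\sigma_{\rm inter}$ can $\sigma$ be?
- **Q3.** Does improving every group improve their sum?

Below, $\xi$ and $\zeta$ are independent uniform signs, and states record all past actions and noise. Unless stated otherwise, actions are signs and $\pi_\theta(a|x)\propto\exp(\theta a\varphi(x))$ at $\theta=0$. Actions are then uniform signs determined by the action noise alone, with score $a\varphi(x)$. The default is $\varphi=1$.

### 5.1 One-step bandits

**Setup.** The first bandit, due to Kim et al., has $G=L\zeta+a(\sigma\xi+\mu)$. The second has a rare action. For $s\in(0,1]$, its score $w$ equals $1/s$ with probability $s^2/(1+s^2)$ and $-s$ otherwise, and $G=(L-\sigma sw)\xi$. Both have $\sigma_{\rm luck}=L$, $\sigma_{\rm first}=\sigma_{\rm inter}=\sigma$ and $S=1$.

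**Results.** By Lemma 1, $(m-1)\big(\operatorname{Var}\hat g^{\rm RLOO}-\operatorname{Var}\hat g^{\rm RLB}\big)$ equals, respectively,
$$L^2-c_m\sigma^2\qquad\text{and}\qquad L^2-s^2c_m\sigma^2-2(1-s^2)\big(1-\tfrac1m\big)L\sigma, \tag{7}$$
where the second uses $\mathbb Ew^3=1/s-s$. The worst cases are thus a noise that decides which action is better, and a rare action that hedges against luck (**Q1**).

### 5.2 A repeated bet

**Setup.** The only reward is $L\zeta+\xi\sum_{k<n}a_k$, with $\xi$ and $\zeta$ drawn at the last step.

**Results.** The first group has $\sigma_{\rm inter}=n$ and $\sigma=1$. For $m\ge4$, (2) requires $L\ge n(1+\sqrt{m+4})$, whereas Proposition 1 requires only $L\ge\sqrt{c_m}$ (**Q2**).

### 5.3 A two-step reversal

**Setup.** Let $u_0,u_1$ be uniform signs, $r_0=Lu_0$ and $r_1=Lu_1+Aa_1/2$. The scores are $z_0=a_0$ and $z_1=-a_0u_0a_1$. At both steps $G-V=Aa_1/2$, so (i) holds and $\sigma_{\rm inter}=0$. The values of $\sigma^2_{\rm luck}$ are $2L^2$ and $L^2$. By (3), both groups strictly favor RLB.

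**Results.** Run both estimators with the same factual and the same action noise. Then $\hat g^{\rm RLOO}=\hat g^{\rm RLB}+M$, where $M$ is (1) with each return replaced by its own $V$. The variable $M$ has mean zero and variance $3L^2/(m-1)$.

The only environmental noise on which $\hat g^{\rm RLB}$ depends is the factual $u_0$. Hence the only term of $M$ correlated with it is $Lu_0(z_0^{(1)}-\bar z_0)/(m-1)$. This term is uncorrelated with $\hat g_0^{\rm RLB}$. Given $u_0$ and the first actions of group $0$, the mean of $\hat g_1^{\rm RLB}$ is $-Az_0^{(1)}u_0/2$. Thus $\mathbb E[M\hat g^{\rm RLB}]=-LA/(2m)$, and
$$\operatorname{Var}\hat g^{\rm RLOO}-\operatorname{Var}\hat g^{\rm RLB}=\frac{3L^2}{m-1}-\frac{LA}{m}. \tag{8}$$
For $L=A/7$, this is negative for every $m\ge2$ (**Q3**). The luck that RLOO retains at the first step offsets the randomness of the state visited at the second.

## 6 Conclusion

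We determined how much luck counterfactual rollouts need in order to reduce variance. For one group the answer is exact, except for $m\in\{3,4,5\}$ with hidden noise, where Table 1 leaves a gap. For the full estimator it is exact up to an absolute constant and independent of the horizon. The three remaining thresholds are open, as is the extension of the full comparison to learned models.

## A Theoretical results

### A.1 Assumptions and tools

Returns, scores and their products have finite second moments, and $\mathbf L$ is finite. All branches are independent given the factual. We prove each matrix inequality along a fixed vector $v$. We write $w=v^\top z$ for scores and identify an estimator $\hat g$ with $v^\top\hat g$.

Conditioning on $\hat\tau$ constrains each $u_k$ only through the $k$-th transition, and each $\epsilon_k$ only through the $k$-th action. This gives the following fact (see Kim et al., Lemma 5 and the proof of Lemma 8).

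**(P)** Given $\hat\tau$, the environmental and action noise of the factual are independent. The environmental noise of each RLB branch is a conditionally independent copy of that of the factual.

We use two standard tools.

- *Doob's inequalities.* A nonnegative submartingale $(U_k)$ with final value $U$ satisfies $\mathbb P(\max_kU_k>c)\le\mathbb EU/c$, and $\mathbb E\max_kU_k^p\le(\frac p{p-1})^p\,\mathbb EU^p$ for $p>1$.
- *The Efron–Stein inequality* (Boucheron et al., 2013, Theorem 3.1). If $U$ is a function of independent variables and $U_j$ does not depend on the $j$-th of them, then $\operatorname{Var}U\le\sum_j\mathbb E(U-U_j)^2$.

### A.2 Proof of Proposition 1

We condition on $\hat x_i$. The score $w$ is a function of the first action, and $\mathbb Ew=0$. The case $\mathbb Ew^2=0$ is trivial, so we normalize $\mathbb Ew^2=1$.

We work in the Hilbert space of square-integrable functions of $u$ with mean zero. Define
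$$q_\epsilon=G(\epsilon,\cdot)-\mathbb E_uG(\epsilon,u),\qquad \ell=\mathbb E_\epsilon q_\epsilon,\qquad e_\epsilon=q_\epsilon-\ell,\qquad d_1=\mathbb E_\epsilon[we_\epsilon],\qquad d_2=\mathbb E_\epsilon[w^2e_\epsilon].$$
Then $\|\ell\|=\sigma_{\rm luck}$, $\|e_\epsilon\|\le\sigma_{\rm inter}$, and
$$\mathbb E\,q_\epsilon=\ell,\qquad \mathbb E[wq_\epsilon]=d_1,\qquad \mathbb E[w^2q_\epsilon]=\ell+d_2. \tag{9}$$

For fixed $\epsilon$, conditional expectation given the trajectory $\tau(\epsilon,u)$ is an orthogonal projection. Let $H=H_\epsilon$ be the complementary projection. By (P), $\mathbb E\|H\ell\|^2=\sigma_{\rm hid}^2$. A trajectory determines its return, so $H_\epsilon q_\epsilon=0$, that is,
$$H_\epsilon\ell=-H_\epsilon e_\epsilon. \tag{10}$$

Finally, let $D=mc_m=(m-1)^2+1$, $\beta=(m-2)/m$, and
$$\Phi=m(m-1)\big(\operatorname{Var}\hat g_i^{\rm RLOO}-\operatorname{Var}\hat g_i^{\rm RLB}\big).$$
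The proof rests on three lemmas.

> **Lemma 1.** With $B=D\|Hd_1\|^2-2(m-2)w\langle H\ell,Hd_1\rangle+(w^2-m-1)\|H\ell\|^2$, we have
> $$\Phi=m\|\ell\|^2-D\|d_1\|^2+2(m-1)\big\langle\ell-\beta\,\mathbb E[H\ell],\,d_2\big\rangle+\beta\,\mathbb EB.$$

*Proof.* Index the trajectories of the group by subscripts, and let $\tilde w_j=w_j-\bar w$. Given all action noise, each return has the same distribution under RLOO and RLB. Under RLOO, the returns are then independent. Under RLB, (P) shows that returns $j\ne l$ have covariance $\langle q_j,q_l\rangle-\langle H_1q_j,H_1q_l\rangle$. The second term vanishes if $j=1$ or $l=1$. The law of total variance gives
$$\Phi=-m^2\,\mathbb E\big[\langle q_1,q_2\rangle\tilde w_1\tilde w_2\big]+\beta m^2\,\mathbb E\big[\langle H_1q_2,H_1q_3\rangle\tilde w_2\tilde w_3\big],$$
where the last term is absent for $m=2$.

If $y$ is the sum of the $m-2$ scores other than $w_j$ and $w_l$, then
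$$m^2\tilde w_j\tilde w_l=Dw_jw_l-(m-1)(w_j^2+w_l^2)-(m-2)y(w_j+w_l)+y^2.$$
For the pair $(1,2)$, $y$ is independent of $(\epsilon_1,\epsilon_2)$, with mean $0$ and second moment $m-2$. By (9),
$$m^2\,\mathbb E\big[\langle q_1,q_2\rangle\tilde w_1\tilde w_2\big]=D\|d_1\|^2-2(m-1)\langle\ell,\ell+d_2\rangle+(m-2)\|\ell\|^2.$$
For the pair $(2,3)$, condition on $\epsilon_1$. Then $y$ has mean $w_1$ and second moment $w_1^2+m-3$, and the corresponding conditional expectation is
$$D\|H_1d_1\|^2-2(m-1)\langle H_1\ell,\ell+d_2\rangle-2(m-2)w_1\langle H_1\ell,H_1d_1\rangle+(w_1^2+m-3)\|H_1\ell\|^2.$$
This equals $B-2(m-1)\langle H_1\ell,d_2\rangle$. Substituting both expressions proves the claim. ∎

> **Lemma 2.** We have $\|d_1\|^2+\sigma\|d_2\|\le\sigma^2$. If $\sigma=0$, then $d_1=d_2=0$.

*Proof.* Let $\bar e=\mathbb E[e_\epsilon|a_i]$. Then $\mathbb E\bar e=0$, $\|\bar e\|\le\sigma_{\rm first}\le\sigma$, $d_1=\mathbb E[w\bar e]$ and $d_2=\mathbb E[w^2\bar e]$. This settles the case $\sigma=0$. Otherwise, rescale to $\sigma=1$.

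Choose a unit vector $\nu$ with $\langle\nu,d_2\rangle=-\|d_2\|$. Write $\bar e=\alpha\nu+e'$ with $e'\perp\nu$, and let $s=\mathbb E[\alpha w]$. We have $\mathbb E\alpha=0$, $\mathbb Ee'=0$ and $\|e'\|^2\le(1-\alpha)(1+\alpha)$. By the Cauchy–Schwarz inequality,
$$\|\mathbb E[we']\|^2=\|\mathbb E[(w-s)e']\|^2\le\mathbb E[1-\alpha]\ \mathbb E\big[(1+\alpha)(w-s)^2\big]=1-\|d_2\|-s^2.$$
Since $\|d_1\|^2=s^2+\|\mathbb E[we']\|^2$, the claim follows. ∎

> **Lemma 3.** We have $\beta\,\mathbb EB\ge-(m-1)(\sigma^2-\|d_1\|^2)$. If $m=2$ or $\sigma_{\rm hid}=0$, then $\beta\,\mathbb EB\ge0$.

*Proof.* If $m=2$, then $\beta=0$. If $\sigma_{\rm hid}=0$, then $B=D\|Hd_1\|^2$ almost surely. Both claims hold in these cases, by Lemma 2.

Now let $m\ge3$, and put
$$h=H\ell,\qquad p=Hd_1,\qquad \kappa=\frac2{m-2},\qquad C=m+1+\kappa,$$
so that $\beta C=m-1$. We bound $B$ in two ways.

First, $D\|p\|^2+w^2\|h\|^2\ge2\sqrt D\,|w|\|h\|\|p\|$ and $\sqrt D\ge m-2$ give $B\ge-C\|h\|^2$. As $\|d_1\|\le\sigma_{\rm first}$,
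$$\mathbb EB\ge-C\sigma_{\rm hid}^2\ge-C\big(\sigma_{\rm first}^2+\sigma_{\rm hid}^2-\|d_1\|^2\big).$$

Second,
$$\begin{aligned}B+C\|h+wp\|^2&=\big(D\|p\|^2+w^2\|h\|^2\big)+\big(\kappa\|h\|^2+Cw^2\|p\|^2\big)+2(3+\kappa)w\langle h,p\rangle\\&\ge2\big(\sqrt D+\sqrt{\kappa C}-3-\kappa\big)\,|w|\|h\|\|p\|.\end{aligned}$$
The bracket is nonnegative. For $m\ge4$ this follows from $D\ge10$ and $C\ge\kappa$, and for $m=3$ the bracket is $\sqrt5+\sqrt{12}-5>0$. By (10), $h+wp=-H(e_\epsilon-wd_1)$. Hence
$$\mathbb EB\ge-C\,\mathbb E\|e_\epsilon-wd_1\|^2=-C\big(\mathbb E\|e_\epsilon\|^2-\|d_1\|^2\big)\ge-C\big(\sigma_{\rm inter}^2-\|d_1\|^2\big).$$
Taking the better of the two bounds and multiplying by $\beta$ proves the claim. ∎

*Proof of Proposition 1.* Let $L=\sigma_{\rm luck}$. By Lemma 2, there is $t\in[0,1]$ with $\|d_1\|^2=t\sigma^2$ and $\|d_2\|\le(1-t)\sigma$. Since $H$ is an orthogonal projection and $0\le\beta\le1$, we have $\|\ell-\beta\,\mathbb E[H\ell]\|\le L$. Lemmas 1 and 3 give
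$$\Phi\ge mL^2-tD\sigma^2-(1-t)(m-1)(2L\sigma+\sigma^2). \tag{11}$$
The last $\sigma^2$ is absent if $m=2$ or $\sigma_{\rm hid}=0$. Minimizing over $t\in[0,1]$ gives (3).

The second entry of the maximum in (3) is at most $L^2$ exactly when $L\ge b_m\sigma$, where
$$b_m=\frac{m-1+\sqrt{(m-1)(2m-1)}}{m}.$$
This sequence increases to $1+\sqrt2$, and $b_5=2$. Further, $b_6<2.07<\sqrt{c_6}$, $b_7<2.12<\sqrt{c_7}$, and $1+\sqrt2<2.5\le\sqrt{c_m}$ for $m\ge8$. This gives the stated threshold.

For (4), let $g(u)=\mathbb E[Gw|u]$. Kim et al. (Appendix A.12) show that
$$m(m-1)\big(\operatorname{Var}\hat g_i^{\rm RLOO}-\operatorname{Var}\hat g_i^{\rm RF}\big)=\operatorname{Var}G+(\mathbb Eg)^2.$$
Since $g(u)=\mathbb E[(G-V)w|u]$ and $g-\mathbb Eg=d_1$,
$$(\mathbb Eg)^2+t\sigma^2=\mathbb Eg^2\le\mathbb E(G-V)^2=\operatorname{Var}G-L^2.$$
Thus $m(m-1)(\operatorname{Var}\hat g_i^{\rm RF}-\operatorname{Var}\hat g_i^{\rm RLB})\ge\Phi+t\sigma^2+L^2-2\operatorname{Var}G$. We insert (11), use $D-1=(m-1)^2$, and minimize over $t$ to obtain (4). ∎

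### A.3 Proof of Proposition 2

The first bandit of Section 5.1 has $\ell=L\zeta$, $d_1=\sigma\xi$ and $d_2=0$. The second has $\ell=L\xi$, $d_1=-\sigma s\xi$ and $d_2=-\sigma(1-s^2)\xi$. In both, $H=0$, so Lemma 1 gives (7).

The first bandit therefore attains (3) when the first entry of the maximum is the larger one. It also has $\mathbb Eg=\mu$ and $\operatorname{Var}G=L^2+\sigma^2+\mu^2$. Every inequality leading to (4) is then an equality with $t=1$, which gives the claim for (4). As $s\to0$, the second bandit approaches the second entry of (3) with its summand $\sigma^2$ deleted.

It follows that every valid threshold is at least $\max\{\sqrt{c_m},\,2(1-1/m)\}$. This equals $4/3$ for $m=3$ and $\sqrt{c_m}$ otherwise. By Proposition 1, this value suffices if $m=2$, if $m\ge6$, or if no noise is hidden. Since $\sigma\le\sigma_{\rm inter}$ always, with equality in both bandits, the thresholds are the same for $\sigma_{\rm inter}$. ∎

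### A.4 Proof of Proposition 3

Take the first bandit of Section 5.1 with $\mu=0$. The factual determines $u=(\xi,\zeta)$, so the distribution of the estimator given $u$ does not depend on the distribution of $u$. Unbiasedness for each point mass forces $\mathbb E[\hat g|u]=\sigma\xi$. Under uniform noise, this gives $\operatorname{Var}\hat g\ge\sigma^2$.

Given the actions, the returns of RLOO are independent, with mean zero and variance $L^2+\sigma^2$. As $\mathbb E\sum_j\tilde w_j^2=m-1$, RLOO has variance $(L^2+\sigma^2)/(m-1)$. This is at least $\sigma^2$ only if $L^2\ge(m-2)\sigma^2$. ∎

### A.5 Proof of Proposition 4

From here on, subscripts denote steps of the factual, and $\|\cdot\|$ is the $L^2$ norm of a random variable. If $v^\top\mathbf Fv=0$, all estimators vanish. We thus normalize $v^\top\mathbf Fv=\sum_k\mathbb Ew_k^2=1$, and write $\lambda^2=v^\top\mathbf Lv$.

We use two filtrations of the factual noise. Let $\mathcal F_k$ be generated by $\hat x_0$ and all noise before step $k$. Let $\mathcal G_k$ be generated by $\mathcal F_k$ and all environmental noise, including the future. Then $\mathbb E[w_k|\mathcal G_k]=0$, and $s_k^2=\mathbb E[w_k^2|\mathcal G_k]$ is $\mathcal F_k$-measurable. Define
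$$V_k=\mathbb E[G_k|\mathcal G_k],\qquad \Delta_k=\mathbb E[G_0|\mathcal G_{k+1}]-\mathbb E[G_0|\mathcal G_k].$$
Rewards before step $i$ are $\mathcal G_i$-measurable, so $G_i-V_i=\sum_{k\ge i}\Delta_k$.

By (i) and (P), two returns from the same state, with the same environmental noise and independent action noise, differ by at most $A$. Given $\mathcal G_i$, the return therefore lies in an interval of length $A$. Hence $|G_i-V_i|\le A$, and
$$\mathbb E\Big[\sum_{k\ge i}\Delta_k^2\,\Big|\,\mathcal G_i\Big]=\operatorname{Var}(G_i|\mathcal G_i)\le\frac{A^2}4,\qquad \mathbb E\Big[\sum_{k\ge i}\Delta_k^2\,\Big|\,\mathcal G_{i+1}\Big]=\mathbb E[(G_i-V_i)^2|\mathcal G_{i+1}]\le A^2. \tag{12}$$
The first bound also holds given $\mathcal F_i$.

Let $Y_k=\mathbb E[\Delta_kw_k|\mathcal G_k]=\mathbb E[G_kw_k|\mathcal G_k]$ and $Z_k=\mathbb E[Y_k|\mathcal F_k]$. These are the targets of group $k$ with and without knowledge of the future noise. Define
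$$X=\sum_k(G_k-V_k)w_k,\qquad Y=\sum_kY_k,\qquad Z=\sum_kZ_k,\qquad \Lambda=\sum_k\big(V_k-\mathbb E[V_k|\mathcal F_k]\big)w_k.$$
Then $\mathbb EX=\mathbb EY=\mathbb EZ$, and $Z$ is a function of $\hat\tau$. The summands of $\Lambda$ are martingale differences for $(\mathcal G_k)$, so $\mathbb E\Lambda=0$ and $\|\Lambda\|=\lambda$.

We need four lemmas, the first of which is classical.

> **Lemma 4 (Carleson embedding).** Let $(\mathcal A_k)$ be a filtration, and let $\alpha_k\ge0$ satisfy $\mathbb E[\sum_{k\ge i}\alpha_k|\mathcal A_i]\le C$ for all $i$. Then every adapted $P_k\ge0$ satisfies $\sum_k\mathbb E[\alpha_kP_k]\le C\,\mathbb E\max_kP_k$.

*Proof.* Let $P_i^*=\max_{k\le i}P_k$ and $P_{-1}^*=0$. Then
$$\sum_k\alpha_kP_k\le\sum_i(P_i^*-P_{i-1}^*)\sum_{k\ge i}\alpha_k.$$
Condition the $i$-th term on $\mathcal A_i$ and sum. ∎

> **Lemma 5.** We have $\|Y\|\le A$, $\|Z\|\le A$ and $\|X-Y\|\le2A$.

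*Proof.* Let $\|T\|=1$ and $T_k=\mathbb E[T|\mathcal G_k]$. By the Cauchy–Schwarz inequality, Lemma 4, (12) and Doob's inequality,
$$\mathbb E[TY]=\sum_k\mathbb E[T_k\Delta_kw_k]\le\Big(\sum_k\mathbb E[T_k^2\Delta_k^2]\Big)^{1/2}\le A. \tag{13}$$
Thus $\|Y\|\le A$. The same argument with $(\mathcal F_k)$ bounds $Z$.

Next, let $W_k=\sum_{i\le k}w_i$, which is a martingale adapted to $(\mathcal G_{k+1})$. Then $X=\sum_k\Delta_kW_k$ and $\mathbb E[\Delta_kW_k|\mathcal G_k]=Y_k$. So $X-Y$ is a sum of martingale differences, and
$$\|X-Y\|^2\le\sum_k\mathbb E[\Delta_k^2W_k^2]\le A^2\,\mathbb E\max_kW_k^2\le4A^2,$$
by Lemma 4 with $\mathcal A_k=\mathcal G_{k+1}$. ∎

> **Lemma 6.** We have $\|Y-Z\|\le6\psi$.

*Proof.* We first convert (ii) into a hypothesis for Lemma 4. Let $\rho_k=\Delta_k-\mathbb E[\Delta_k|\mathcal F_k,\epsilon_k]$. Since $\Delta_k$ is a function of $\hat x_k$, $\epsilon_k$ and $u_{\ge k}$, independence of the noise gives three facts:

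- The $\rho_k$ are martingale differences for $(\mathcal G_k)$, and $Y_k-Z_k=\mathbb E[\rho_kw_k|\mathcal G_k]$.
- $\mathbb E[\rho_k\Delta_k|\mathcal F_k]=\mathbb E[\rho_k^2|\mathcal F_k]$.
- $\rho_k$ has mean zero given $\mathcal F_k$ and all action noise.

Let $\rho_{\ge i}=\sum_{k\ge i}\rho_k$. By the first two facts,
$$\mathbb E[\rho_{\ge i}^2|\mathcal F_i]=\sum_{k\ge i}\mathbb E[\rho_k^2|\mathcal F_i]=\mathbb E[\rho_{\ge i}(G_i-V_i)|\mathcal F_i].$$
By the third, we may subtract from $G_i-V_i$ its mean given $\mathcal F_i$ and all action noise. By (ii), the right side is then at most $\bar\sigma\,\mathbb E[\rho_{\ge i}^2|\mathcal F_i]^{1/2}$. Hence
$$\mathbb E\Big[\sum_{k\ge i}\rho_k^2\,\Big|\,\mathcal F_i\Big]\le\bar\sigma^2. \tag{14}$$
If $\bar\sigma=0$, then $Y=Z$, so we assume $\bar\sigma>0$.

The bound (14) holds for $(\mathcal F_k)$, whereas the test martingale in (13) is adapted to $(\mathcal G_k)$. We bridge the two by truncation. Let $\|T\|=1$, $T_k=\mathbb E[T|\mathcal G_k]$, $T^*=\max_k|T_k|$ and $K\ge1$. Using regular conditional distributions, define
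$$p_k(t)=\mathbb P(T^*>t\,|\,\mathcal F_k),\qquad t_k=\inf\{t\ge0:p_k(t)\le1/K\},\qquad E_k=\{T^*>t_k\}.$$
Then $\mathbb P(E_k|\mathcal F_k)\le1/K$, and $p_k(t)>1/K$ for $t<t_k$. We split
$$\mathbb E[T(Y-Z)]=\sum_k\mathbb E\big[T_k\mathbf 1_{E_k^c}(Y_k-Z_k)\big]+\sum_k\mathbb E\big[T_k\mathbf 1_{E_k}Y_k\big]-\sum_k\mathbb E\big[T_k\mathbf 1_{E_k}Z_k\big].$$

*The first sum.* Let $P_k=\mathbb E[\min(T^*,t_k)^2|\mathcal F_k]$ and $p^*(t)=\max_kp_k(t)$. Then
$$P_k=\int_0^{t_k}2t\,p_k(t)\,dt\le\int_0^\infty2t\,p^*(t)\,\mathbf 1\{p^*(t)>1/K\}\,dt.$$
For fixed $t$, Doob's inequality gives $\mathbb P(p^*(t)>c)\le\mathbb P(T^*>t)/c$. Since $p^*(t)\le1$,
$$\mathbb E\big[p^*(t)\mathbf 1\{p^*(t)>1/K\}\big]=\frac{\mathbb P(p^*(t)>1/K)}K+\int_{1/K}^1\mathbb P(p^*(t)>c)\,dc\le(1+\log K)\,\mathbb P(T^*>t).$$
Thus $\mathbb E\max_kP_k\le(1+\log K)\|T^*\|^2\le4(1+\log K)$.

We also have $\mathbb E[T_k^2\mathbf 1_{E_k^c}|\mathcal F_k]\le P_k$ and $\mathbb E[(Y_k-Z_k)^2|\mathcal F_k]\le s_k^2\,\mathbb E[\rho_k^2|\mathcal F_k]$. Apply the Cauchy–Schwarz inequality, first given $\mathcal F_k$ and then with $\sum_k\mathbb Es_k^2=1$. By Lemma 4 and (14), the first sum is at most
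$$\Big(\sum_k\mathbb E[P_k\rho_k^2]\Big)^{1/2}\le2\bar\sigma\sqrt{1+\log K}.$$

*The second sum.* We have $Y_k^2\le s_k^2\,\mathbb E[\Delta_k^2|\mathcal G_k]$, and $s_k$ is $\mathcal F_k$-measurable. By (13), the second sum is at most
$$\Big(\sum_k\mathbb E[T_k^2\Delta_k^2]\Big)^{1/2}\Big(\sum_k\mathbb E[\mathbf 1_{E_k}s_k^2]\Big)^{1/2}\le AK^{-1/2}.$$

*The third sum.* Let $U_k=\mathbb E[|T|^{3/2}|\mathcal F_k]$. The inequalities of Hölder and Jensen give $\mathbb E[|T_k|\mathbf 1_{E_k}|\mathcal F_k]\le K^{-1/3}U_k^{2/3}$. Also $Z_k^2\le s_k^2\,\mathbb E[\Delta_k^2|\mathcal F_k]$. By Lemma 4, (12) and Doob's inequality with exponent $4/3$, the third sum is in absolute value at most
$$K^{-1/3}\Big(\sum_k\mathbb E[U_k^{4/3}\Delta_k^2]\Big)^{1/2}\le K^{-1/3}\cdot\frac A2\cdot4^{2/3}=2^{1/3}AK^{-1/3}.$$

With $K=(A/\bar\sigma)^3$, the three bounds add up to at most $(2\sqrt3+1+2^{1/3})\psi\le6\psi$. ∎

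> **Lemma 7.** The full estimators satisfy
> $$\Big|\sqrt{m-1}\,\|\hat g^{\rm RLOO}-Z\|-\lambda\Big|\le3A,\qquad \big\|\hat g^{\rm RLB}-\mathbb E[Y|\hat\tau]\big\|\le\sqrt{8/m}\,A, \tag{15}$$
> and
> $$\operatorname{Var}\hat g^{\rm RLOO}-\operatorname{Var}\hat g^{\rm RLB}=\|\hat g^{\rm RLOO}-Z\|^2-\|\hat g^{\rm RLB}-Z\|^2+\tfrac2m\mathbb E[Z\Lambda]-2\big(1-\tfrac1m\big)\mathbb E[Z(Y-Z)]. \tag{16}$$

*Proof.* For any values $Q^{(j)}$ attached to the trajectories of a group,
$$\frac1{m-1}\sum_jQ^{(j)}(w^{(j)}-\bar w)=\frac1{m(m-1)}\sum_{j<l}(Q^{(j)}-Q^{(l)})(w^{(j)}-w^{(l)}). \tag{17}$$
Given the factual, the branches are i.i.d. and their scores have mean zero. Writing $\mathbb E'$ for the expectation over a branch, the conditional mean of (17) is therefore
$$\frac1m\big(Q^{(1)}-\mathbb E'Q^{(2)}\big)w^{(1)}+\Big(1-\frac1m\Big)\mathbb E'\big[Q^{(2)}w^{(2)}\big]. \tag{18}$$
Summing over the steps, and using (P) for RLB, gives
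$$\mathbb E[\hat g^{\rm RLOO}|\hat\tau]=Z+\frac{X-Z+\Lambda}m,\qquad \mathbb E[\hat g^{\rm RLB}|\hat\tau]=\mathbb E\Big[Y+\frac{X-Y}m\,\Big|\,\hat\tau\Big]. \tag{19}$$
For both estimators, $\hat g-Z$ has mean zero, so $\operatorname{Var}\hat g=\operatorname{Var}Z+\|\hat g-Z\|^2+2\,\mathbb E[Z(\hat g-Z)]$. As $Z$ is a function of $\hat\tau$, (19) gives (16).

We next bound the variance contributed by the branches. Suppose that $|Q^{(j)}-Q^{(l)}|\le2A$ within each group. In group $k$, the terms on the right of (17) that involve a given branch $j$ have a sum with second moment at most
$$\frac{4A^2(m-1)}{m^2(m-1)^2}\sum_{l\ne j}\mathbb E(w^{(j)}-w^{(l)})^2=\frac{8A^2}{m^2}\,\mathbb Ew_k^2.$$
Apply the Efron–Stein inequality to all branches of all groups, given the factual noise. The sum of (17) over the steps then has expected conditional variance at most
$$8A^2(m-1)/m^2. \tag{20}$$

For RLB, (i) lets us take $Q=G$. By (19), (20) and Lemma 5,
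$$\big\|\hat g^{\rm RLB}-\mathbb E[Y|\hat\tau]\big\|^2\le\frac{4A^2+8A^2(m-1)}{m^2}\le\frac{8A^2}m.$$

For RLOO, write $\hat g^{\rm RLOO}=M+R$. The part $M$ uses $Q=V-\mathbb E_uV$ and the part $R$ uses $Q=G-V$, where $V$ is evaluated at the environmental noise of each trajectory.

Given $\hat x_k$, the values of $Q$ in the $k$-th term of $M$ are independent of each other and of the scores, with mean zero and variance $\sigma_{\rm luck}^2(\hat x_k)$. This term thus has second moment $\mathbb E[\sigma_{\rm luck}^2(\hat x_k)w_k^2]/(m-1)$. Given all noise except that of the first actions of group $k$, this term has mean zero and all earlier terms are fixed. The terms are therefore orthogonal, and $\|M\|^2=\lambda^2/(m-1)$.

By (18), $\mathbb E[R|\mathcal G_n]=Z+(X-Z)/m$. Lemma 5 gives $\|X-Z\|\le4A$, and (20) applies because $|G-V|\le A$. Hence
$$\|R-Z\|^2\le\frac{16A^2+8A^2(m-1)}{m^2}\le\frac{9A^2}{m-1}.$$
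The triangle inequality completes (15). ∎

*Proof of Proposition 4.* Let $\iota=\|Y-Z\|$, which is at most $2A$ by Lemma 5. From (15),
$$(m-1)\|\hat g^{\rm RLOO}-Z\|^2\ge\lambda^2-6A\lambda,$$
$$(m-1)\|\hat g^{\rm RLB}-Z\|^2\le2(m-1)\iota^2+16A^2\le4(m-1)A\iota+16A^2.$$
Moreover, $|\mathbb E[Z\Lambda]|\le A\lambda$ and $|\mathbb E[Z(Y-Z)]|\le A\iota$. By (16),
$$(m-1)\big(\operatorname{Var}\hat g^{\rm RLOO}-\operatorname{Var}\hat g^{\rm RLB}\big)\ge\lambda^2-8A\lambda-16A^2-6(m-1)A\iota.$$
Now $8A\lambda\le\delta\lambda^2+16A^2/\delta$ and Lemma 6 give (5). For $\delta=1/2$, the right side of (5) is positive semidefinite once $\mathbf L\succeq(96A^2+72(m-1)A\psi)\mathbf F$. This holds if $\mathbf L\succeq96\,\Theta\,\mathbf F$.

The bound (6) follows from (15) and $\|Y\|\le A$.

Finally, REINFORCE on one trajectory with baselines $b_k(\hat x_k)$ equals $X+\sum_k(V_k-b_k)w_k$. The last sum has mean zero and second moment $\sum_k\mathbb E[(V_k-b_k)^2s_k^2]\ge\lambda^2$, while $\|X\|\le3A$. The average over $m$ trajectories thus has standard deviation at least $(\lambda-3A)/\sqrt m$. If $\lambda\ge(\sqrt m+6)A$, this is at least $(1+\sqrt{8/m})A$, and (6) gives the last claim. ∎

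### A.6 Proof of Proposition 5

We first suppose that $m\psi<18000A$. Section 5.3 with $L=A/7$ satisfies (i) and (ii), and favors RLOO by (8). It has $\sigma_{\rm luck}^2\ge A^2/49\ge10^{-6}\,\Theta$.

We now suppose that $m\psi\ge18000A$, so that $\bar\sigma>0$. We use the conventions of Section 5 with steps $0,\dots,N$, where
$$N=\lfloor1+2\log_2(A/\bar\sigma)\rfloor\ge\tfrac12\log(eA/\bar\sigma).$$
At each step $k<N$, the environment tosses a fair coin. Let $\chi_k$ indicate that the first $k$ coins are heads, with $\chi_0=1$. The environment also draws $\xi$ at step $N-1$ and $\zeta$ at step $N$. Put $\eta=\xi\chi_N$. The scores are
$$z_k=2^{k/2}\chi_ka_k\quad(k<N),\qquad z_N=\sqrt N\,2^{N/2}\eta\,a_N,$$
so $\mathbf F=2N$. The only reward comes at the last step and equals
$$G=L\zeta+\frac{\bar\sigma\eta}{20}\sum_{k<N}2^{(N-k)/2}a_k+\frac A4a_N,\qquad L^2=\frac{mA\psi}{2300}.$$

We check the hypotheses. Since $2^{N/2}\le\sqrt2A/\bar\sigma$ and $\sum_{k\ge0}2^{-k/2}<3.5$, the middle term of $G$ is at most $A/4$ in absolute value. This gives (i).

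Given the state at a step $i<N$, the variance of $\eta$ is at most $2^{-(N-i)}$. Hence $\sigma_{\rm inter}\le\frac{\bar\sigma}{20}\sum_{k\ge i}2^{-(k-i)/2}\le\bar\sigma$. At step $N$, $\sigma_{\rm inter}=0$. This gives (ii).

At any step, $V$ is $L\zeta$ plus the part of the middle term that involves past actions. Thus $L^2\le\sigma_{\rm luck}^2\le L^2+A^2/16$ at every decision state.

We now compare the variances. Before normalization, $Y_k=\frac{\bar\sigma}{20}2^{N/2}\eta$ and $Z_k=0$ for $k<N$, because $\xi$ is independent of $\mathcal F_k$. At the last step, $Y_N=Z_N=\frac A4\sqrt N\,2^{N/2}\eta$. We divide the scores by $\sqrt{2N}$, as in Appendix A.5. Since $\mathbb E\eta^2=2^{-N}$,
$$\mathbb E[Z(Y-Z)]=\frac{A\bar\sigma\sqrt N}{160}\ge\frac{A\psi}{230},\qquad \lambda^2\le L^2+\frac{A^2}{16}.$$
Lemmas 5 and 7, with $2(1-1/m)\ge1$ and $1/(m-1)\le2/m$, give
$$\operatorname{Var}\hat g^{\rm RLOO}-\operatorname{Var}\hat g^{\rm RLB}\le\frac{2(\lambda+3A)^2+2A\lambda}m-\frac{A\psi}{230}\le\frac{5L^2+38A^2}m-\frac{A\psi}{230}=\frac{38A^2}m-\frac{A\psi}{460}.$$
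This is negative, as $m\psi\ge18000A>38\cdot460\,A$. Moreover, $L^2\ge\Theta/2301$. The claim therefore holds in both cases with $c=10^{-6}$. ∎
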